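# WHY DO PAIR SUMS DECIDE WHETHER SOFTMAX ATTENTION IS A GRADIENT? A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax attention map with fixed memory has a global potential exactly when one skew-symmetric matrix vanishes for each sum of two keys. We prove this criterion of Anonymous (2026) at full strength by a shorter argument. The quotient rule produces the matrices, and one explicit polynomial isolates each of them. The covariance identity, generic direction, restriction to a line, and Vandermonde system of the original proof are not needed. We also shorten the classifications of generic and binary Cartesian memories. Because the argument never projects the pair sums onto a line, it extends to bounded memories with infinitely many keys.

## 1 INTRODUCTION

Attention returns an average of values, weighted by the similarity of their keys to a query (Vaswani et al., 2017). If the values equal the keys, this average is the gradient of a log-partition function, which is the basis of its interpretation as a Hopfield update (Ramsauer et al., 2021). For which other values is it a gradient, and how much machinery does the answer require?

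The classical test is symmetry of the Jacobian. Im et al. (2016) applied it to untied auto-encoders, and Smart et al. (2025) wrote it out for softmax attention as a constraint that depends on the query. Anonymous (2026, Theorem 1) removed that dependence and obtained finitely many linear equations in the values, indexed by sums of two keys. Their proof, the only one we know, expresses the Jacobian as a covariance and expands it over pairs. It then finds a direction that separates all pair sums, restricts to a line in that direction, and inverts a Vandermonde system.

We replace these steps with two short calculations. Their ingredients are standard: separating exponentials with an interpolating polynomial in the partial derivatives appears, for example, in Mourrain (2018). To construct the potential we keep the radial integral from the Poincaré lemma (Spivak, 1965), which the original proof also uses. Every step is carried out below, so the main proof assumes only multivariable calculus.

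## 2 SETUP AND PAIR-SUM MATRICES

Let $K,U\in\mathbb R^{P\times d}$ have rows $k_i^\top$ (keys) and $u_i^\top$ (effective values). For $\beta>0$, put

$$
Z(q)=\sum_{j}e^{\beta k_j^\top q},\qquad
F(q)=U^\top\operatorname{softmax}(\beta Kq)=\frac1{Z(q)}\sum_i e^{\beta k_i^\top q}u_i. \tag{1}
$$

Since $Z>0$, the map $F$ is smooth on $\mathbb R^d$. It is *conservative* if it is the gradient of a $C^2$ function on $\mathbb R^d$.

Write $x\wedge y=xy^\top-yx^\top$. For each $a$ in the set $\mathcal A_K=\{k_i+k_j:i<j\}$, define

$$
B_a=\sum_{\substack{i<j\\ k_i+k_j=a}}(u_i-u_j)\wedge(k_i-k_j). \tag{2}
$$

Empty sums are zero and empty products are one.

## 3 A DIRECT PROOF OF THE EXACT CHARACTERIZATION

**Theorem 1** (Finite softmax criterion; Anonymous, 2026)**.** *For all $P,d\ge1$, $K,U\in\mathbb R^{P\times d}$, and $\beta>0$, these four conditions are equivalent:*

1. *$DF=DF^\top$ on some nonempty open set.*
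2. *$DF=DF^\top$ throughout $\mathbb R^d$.*
3. *All the matrices $B_a$, $a\in\mathcal A_K$, vanish.*
4. *$F$ is conservative.*

*Under any of them, $F$ is the gradient of $\Phi(q)=\int_0^1F(tq)^\top q\,dt$.*

*Proof.* Apply the quotient rule to (1), and add the $(j,i)$ term to the $(i,j)$ term:

$$
Z^2DF=\beta\sum_{i,j}e^{\beta(k_i+k_j)^\top q}\,u_i(k_i-k_j)^\top
=\beta\sum_{i<j}e^{\beta(k_i+k_j)^\top q}(u_i-u_j)(k_i-k_j)^\top. \tag{3}
$$

Hence $Z^2(DF-DF^\top)=\beta\sum_a e^{\beta a^\top q}B_a$, and $3\Rightarrow2\Rightarrow1$.

Under condition 1, this sum vanishes on an open set, and so do all its derivatives. The operator $\beta^{-1}\partial/\partial q_r$ multiplies the term indexed by $a$ by the coordinate $a_r$. On that set, therefore,

$$
\sum_{a\in\mathcal A_K}p(a)\,e^{\beta a^\top q}B_a=0\qquad\text{for every polynomial }p. \tag{4}
$$

Given $c\in\mathcal A_K$, take $p(x)=\prod_{a\in\mathcal A_K\setminus\{c\}}\|x-a\|^2$. Only the term $a=c$ remains, and $p(c)>0$, so $B_c=0$. Thus $1\Rightarrow3$.

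Under condition 2,

$$
\nabla_q\big[F(tq)^\top q\big]=F(tq)+t\,DF(tq)^\top q=\partial_t\big[tF(tq)\big].
$$

All terms are smooth, so integrating over $t\in[0,1]$ gives $\nabla\Phi=F$ with $\Phi$ smooth. Thus $2\Rightarrow4$. Equality of mixed partial derivatives gives $4\Rightarrow2$. □

No assumption on the keys was made. Repeated keys, collinear keys, and $P=1$ need no separate treatment. Table 1 compares the two proofs.

**Table 1:** What each proof of Theorem 1 uses.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Computing $DF$ | Softmax Jacobian, then a pairwise covariance identity verified in an appendix | Quotient rule |
| Reducing to one variable | A direction outside finitely many hyperplanes, then restriction to a line | Not needed |
| Isolating $B_a$ | A system of derivatives, then invertibility of a Vandermonde matrix | One substitution in (4) |
| Constructing $\Phi$ | Radial integral | The same |

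### 3.1 Generic memories are determined by two values

The two classifications of Anonymous (2026, Corollary 2 and Theorem 3) follow from a single case of condition 3. If $x\wedge y=0$ and $y\ne0$, applying this matrix to $y$ shows that $x$ is a multiple of $y$. So if $F$ is conservative, $k_i\ne k_j$, and no other pair has sum $k_i+k_j$, then

$$
u_i-u_j\in\mathbb R\,(k_i-k_j). \tag{5}
$$

In rigidity theory, this is the condition for a parallel redrawing (Schulze and Whiteley, 2017).

**Corollary 2** (Generic memories)**.** *Suppose the keys are distinct, are not all collinear, and have distinct pair sums. Then $F$ is conservative exactly when $u_i=\alpha k_i+b$ for some $\alpha\in\mathbb R$ and $b\in\mathbb R^d$. These values form a space of dimension $d+1$, and the potential is convex exactly when $\alpha\ge0$.*

*Proof.* For such values, (3) shows that $DF$ is $\alpha$ times a nonzero symmetric positive semidefinite matrix. This gives sufficiency and the convexity claim. Distinct pairs $(\alpha,b)$ give distinct values, which gives the dimension.

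Conversely, (5) holds for every pair. Subtracting a suitable family $\alpha k_i+b$ preserves (5) and makes $u_1=u_2=0$. If two keys have value zero, so does any key off the line through them, because (5) makes its value a multiple of two independent vectors. Hence every key off the line $k_1k_2$ has value zero. Choose one, $k_m$. Every key still untreated lies off the line $k_1k_m$, so its value is zero too. □

This is the original triangle argument, with a normalization that removes the need to compare scale factors.

### 3.2 Cartesian memories are determined by their edges

**Corollary 3** (Binary Cartesian memories)**.** *Let the keys be the $2^d$ vectors $\sigma\in\{-1,1\}^d$, with values $u_\sigma$. Then $F$ is conservative exactly when $u_{\sigma,\ell}=\alpha_\ell\sigma_\ell+b_\ell$ for some $\alpha,b\in\mathbb R^d$. These values form a space of dimension $2d$. The function*

$$
\Phi(q)=b^\top q+\beta^{-1}\sum_\ell\alpha_\ell\log\cosh(\beta q_\ell)
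$$

*is then a potential, and it is convex exactly when all $\alpha_\ell\ge0$.*

*Proof.* Let $F$ be conservative. If $\sigma$ and $\tau$ differ only in coordinate $j$, no other pair has sum $\sigma+\tau$. By (5), $u_\sigma$ and $u_\tau$ also agree outside coordinate $j$. Thus $u_{\sigma,\ell}$ depends only on $\sigma_\ell$, and it equals $\alpha_\ell\sigma_\ell+b_\ell$ for unique $\alpha_\ell,b_\ell$.

Conversely, $Z(q)=\prod_\ell2\cosh(\beta q_\ell)$, so these values give

$$
F_\ell(q)=\alpha_\ell\beta^{-1}\partial_\ell\log Z(q)+b_\ell=\alpha_\ell\tanh(\beta q_\ell)+b_\ell=\partial_\ell\Phi(q).
$$

The Hessian of $\Phi$ is diagonal, and its $\ell$th entry has the sign of $\alpha_\ell$. □

The original proof expands $F$ in multi-affine polynomials and compares degrees. The argument above shows that the edges of the cube already impose every constraint, so the colliding pair sums never need to be examined.

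## 4 BEYOND FINITE MEMORIES

If the keys fill a ball in dimension at least two, no direction separates their pair sums. Identity (4) is still available.

Let $(k,u)$ be a bounded random vector in $\mathbb R^d\times\mathbb R^d$, with an independent copy $(k',u')$. Replace (1) by

$$
Z(q)=\mathbb E\,e^{\beta k^\top q},\qquad F(q)=\mathbb E\big[e^{\beta k^\top q}u\big]/Z(q),
$$

and set $S=k+k'$ and $W=(u-u')\wedge(k-k')$.

**Proposition 4** (Bounded memories)**.** *Theorem 1 holds for this map, with condition 3 replaced by $\mathbb E[W\mid S]=0$ almost surely.*

*Proof.* Boundedness permits differentiation of every order under the expectation. The quotient rule and exchange of the two copies give, as in (3),

$$
Z^2(DF-DF^\top)=\tfrac\beta2\,\mathbb E\big[e^{\beta S^\top q}W\big].
$$

Hence $3\Rightarrow2\Rightarrow1$.

If the right side vanishes near $q_0$, then, as in (4), $\mathbb E[p(S)e^{\beta S^\top q_0}W]=0$ for every polynomial $p$. By the Weierstrass theorem, every continuous function on a closed ball is a uniform limit of polynomials. For continuous $g$, approximate $g(x)e^{-\beta x^\top q_0}$ on a ball containing the range of $S$. This gives $\mathbb E[g(S)W]=0$. Continuous functions on the ball are dense in $L^2$ of the law of $S$, so $\mathbb E[W\mid S]=0$.

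The proof of $2\Leftrightarrow4$ and of the formula for $\Phi$ used only smoothness of $F$. □

For the uniform distribution on $P$ key–value pairs, $\mathbb E[W\mathbf 1_{\{S=a\}}]=2B_a/P^2$, which recovers the finite criterion. In statistical terms, $1\Rightarrow3$ is the bounded case of completeness of the natural statistic in an exponential family (Lehmann and Scheffé, 1955).

## 5 DISCUSSION AND CONCLUSION

Pair sums appear because the quotient rule multiplies two exponential sums. Each pair sum gives a separate constraint because differentiation can weight the resulting terms by any polynomial. These two observations are all that Theorem 1 needs beyond the classical link between symmetric Jacobians and potentials.

The original proof was already short, and our saving lies in the equivalence of conditions 1–3. The statements of Theorem 1 and Corollaries 2–3 belong to Anonymous (2026). We have not revisited that paper's results on constant metrics, conditioning, or bifurcation.
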